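# Linear convergence for bilevel split variational inequalities under error bounds and cylindricity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a two-step inertial Tseng-type method for the bilevel split variational inequality problem in Hilbert spaces whose upper-level step does not tend to zero. The upper-level mapping is assumed strongly monotone, the lower-level mappings pseudomonotone, all three Lipschitz continuous, and the lower-level problem solvable. Under these assumptions the iterates converge strongly. Our main result is that they converge R-linearly in two situations. In the first, the lower-level problem has a Hölder error bound and its solution set is a cylinder over a finite-dimensional convex set. This covers all finite-dimensional problems with subanalytic lower-level data. In the second, the error bound is Lipschitzian and the solution set is such a cylinder up to second order. This allows finitely many smooth convex constraints in an infinite-dimensional space. The method uses no constant of the problem and a bounded number of mapping evaluations per iteration, but it stores its cuts and solves quadratic programs of growing size. We also show that the method of Van and Anh is never linearly convergent when the upper-level mapping is nonzero at the solution, and that a Lipschitz error bound alone does not allow any deterministic projection-based method to guarantee a linear rate.

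**AMS subject classifications (2020):** Primary 65K15; Secondary 47J20, 90C33.

**Keywords:** Bilevel split variational inequality; Tseng's method; Ellipsoid method; Error bound; Linear convergence.

## 1 Introduction

Throughout, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ are nonempty closed convex sets, and $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear. For a mapping $G$ and a closed convex set $K$, write
$$\mathrm{Sol}(K,G)=\{x\in K:\langle G(x),y-x\rangle\ge0\text{ for all }y\in K\}.$$
Given $F_i:\mathcal H_i\to\mathcal H_i$, $i=1,2$, the split variational inequality problem (SVIP) of Censor, Gibali and Reich [9] asks for a point of
$$\Omega=\{x\in \mathrm{Sol}(C,F_1):Ax\in\mathrm{Sol}(Q,F_2)\}.\tag{1}$$
The case $F_1=F_2=0$ is the split feasibility problem (SFP) [8]. We study the bilevel split variational inequality problem (BSVIP) of [1], in which a strongly monotone mapping $F:\mathcal H_1\to\mathcal H_1$ selects one point of $\Omega$:
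$$\text{find }x^*\in\Omega\text{ such that }\langle F(x^*),x-x^*\rangle\ge0\text{ for all }x\in\Omega.\tag{2}$$
Taking $F_2=0$ and $Q=\mathcal H_2$ gives the ordinary bilevel variational inequality.

Huy et al. [12] solved (2) with the forward-backward-forward step of Tseng [22]. Van and Anh [24] added two inertial terms. Their method has the form
$$\begin{cases}y^n=x^n+\alpha_n(x^n-x^{n-1})+\beta_n(x^{n-2}-x^{n-1}),\\ s^n\text{ is obtained from }y^n\text{ by one Tseng step in each space},\\ x^{n+1}=s^n-\varepsilon_nF(s^n),\qquad \varepsilon_n\to0,\quad\sum_n\varepsilon_n=\infty.\end{cases}\tag{3}$$
They prove strong convergence [24, Theorem 1] when $F,F_1,F_2$ are Lipschitz continuous and $F_1,F_2$ are pseudomonotone and satisfy a weak continuity condition. No rate is given. Further strong convergence theorems for the BSVIP appear in [7, 17]. The last line of (3) limits the speed: if $F(x^*)\ne0$, the errors are not even summable (Proposition 1).

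Rates are known for bilevel problems with one monotone lower-level problem. Iterative regularization gives polynomial rates [4, 10, 13]. Samadi and Yousefian [19] obtain a linear rate under weak sharpness, a condition that already fails for unconstrained least squares at the lower level. Cutting-plane methods give geometric rates for variational inequalities in $\mathbb R^d$ [15], at a speed that depends on $d$. They have also been used to project onto a few explicitly given smooth constraints in high dimension [23]. In (2), however, the space may be infinite-dimensional and no description of $\Omega$ by inequalities is available.

In this paper we construct a method that converges strongly under the assumptions of [24], with weak continuity omitted, and that satisfies
$$\|x^n-x^*\|\le M\vartheta^n\qquad\text{for some }\vartheta\in(0,1)$$
in each of the following cases (see Definitions 2 and 3):

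- the SVIP has a Hölder error bound and $\Omega$ is cylindrical;
- the SVIP has a Lipschitz error bound and $\Omega$ is almost cylindrical at $x^*$.

Neither weak sharpness nor strict complementarity is assumed. The method does not need to know which case holds, and the dimension enters the bound only through the base of the cylinder. To our knowledge, no linear rate for the BSVIP was known under these conditions.

Several ingredients are borrowed. The cuts are of the type used by Solodov and Tseng [20]. Keeping all of them is the idea of Kelley's method [14] and of shrinking projection methods [21, 26], and our proof of strong convergence follows that line. To place additional cuts we use an ellipsoid [16], updated by adding quadratic inequalities as in [6]. A related scheme with small dilations is studied in [18], and the use of balls supplied by strong monotonicity is in the spirit of [5]. The main new step is Lemma 7, which shows that the *diameter* of the ellipsoid decreases geometrically, even in infinite dimension.

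Section 2 contains definitions and auxiliary lemmas. Section 3 presents the algorithm, the main theorem and its special cases. Section 4 applies the theorem to optimal control. Section 5 compares the method with (3) and shows that the condition on $\Omega$ cannot simply be dropped.

## 2 Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $a\otimes a$ for the operator $x\mapsto\langle a,x\rangle a$. For a positive self-adjoint operator $B$, put $\|x\|_B=\langle Bx,x\rangle^{1/2}$. The symbol $\preceq$ denotes the usual order on self-adjoint operators.

**Definition 1.** A mapping $G$ is *$\eta$-strongly monotone*, with $\eta>0$, if $\langle G(x)-G(y),x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$. It is *pseudomonotone on $K$* if, for $x,y\in K$, the inequality $\langle G(y),x-y\rangle\ge0$ implies $\langle G(x),x-y\rangle\ge0$.

The set $\Omega$ is the zero set of the natural residual
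$$R(y)=\|y-P_C(y-F_1(y))\|+\|Ay-P_Q(Ay-F_2(Ay))\|.$$

**Definition 2.** The SVIP has a *Hölder error bound* if for every bounded set $X\subset\mathcal H_1$ there are $\theta\in(0,1]$ and $\kappa_0>0$ such that
$$\operatorname{dist}(y,\Omega)\le\kappa_0R(y)^\theta\quad\text{for all }y\in X.\tag{4}$$
It has a *Lipschitz error bound* if one can always take $\theta=1$.

**Definition 3.** A set $K$ is *almost cylindrical at* $\bar x\in K$ if there are a finite-dimensional subspace $N$ and a number $b\ge0$ such that
$$\operatorname{dist}(x+v,K)\le b\|v\|\big(\|x-\bar x\|+\|v\|\big)\quad\text{for all }x\in K,\ v\in N^\perp.\tag{5}$$
It is *cylindrical* if $K+N^\perp=K$ for some finite-dimensional $N$. In that case (5) holds with $b=0$.

Every subset of a finite-dimensional space is cylindrical, and so is every finite intersection of half-spaces in a Hilbert space. Since $\operatorname{dist}(x+v,K)\le\|v\|$, it suffices to check (5) for $\|x-\bar x\|+\|v\|\le1$ and then enlarge $b$.

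**Lemma 1.**

(i) Let $K=\{x:g_1(x)\le0,\dots,g_k(x)\le0\}$, where the $g_i$ are convex with Lipschitz gradients and are all negative at some point $x_0$. Then $K$ is almost cylindrical at each of its points.

(ii) Let $F_1,F_2$ be Lipschitz continuous, let the SVIP have a Lipschitz error bound, and let $\bar x\in\Omega$. If $\mathrm{Sol}(C,F_1)$ and $\mathrm{Sol}(Q,F_2)$ are almost cylindrical at $\bar x$ and $A\bar x$, respectively, then $\Omega$ is almost cylindrical at $\bar x$.

*Proof.* (i) Fix $\bar x\in K$. Let $g=\max_ig_i$, let $\ell$ be a common Lipschitz constant of the gradients, and let $N$ be the span of the $\nabla g_i(\bar x)$. For $x\in K$ and $v\in N^\perp$,
$$g_i(x+v)\le\langle\nabla g_i(x)-\nabla g_i(\bar x),v\rangle+\tfrac\ell2\|v\|^2\le\ell\|v\|(\|x-\bar x\|+\|v\|).$$
If $g(y)>0$, then $y+s(x_0-y)\in K$ for $s=g(y)/(g(y)-g(x_0))$. Hence $\operatorname{dist}(y,K)\le g(y)\|y-x_0\|/|g(x_0)|$. Taking $y=x+v$ proves (5) for $\|x-\bar x\|+\|v\|\le1$.

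(ii) Let $N_1,N_2$ be the subspaces belonging to the two solution sets, and put $N=N_1+A^*N_2$. If $v\perp N$, then $v\perp N_1$ and $Av\perp N_2$. Each term of $R$ is Lipschitz continuous and vanishes on the corresponding solution set. Thus, for $x\in\Omega$, the number $R(x+v)$ is at most a constant times $\|v\|(\|x-\bar x\|+\|v\|)$. Now apply (4) on the unit ball around $\bar x$. □

**Lemma 2.** ([11], [2]) Let $K$ and $K_n$ be nonempty closed convex sets.

(i) $\|y-P_K(y-\lambda u)\|\ge\min\{1,\lambda\}\|y-P_K(y-u)\|$ for all $y,u$ and $\lambda>0$.

(ii) If $K_n$ decreases to $K$, then $P_{K_n}y\to P_Ky$ for every $y$.

Let $F$ be $\eta$-strongly monotone and $L$-Lipschitz continuous. For $s=\eta/L^2$, the mapping $I-sF$ is a contraction. Therefore $\mathrm{Sol}(K,F)$ consists of one point, which we denote by $x_K$.

**Lemma 3.** For such $F$ and nonempty closed convex sets $K,K',K_n$, the following hold.

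(i) $\langle F(y),y-x_K\rangle\ge\eta\|y-x_K\|^2-\|F(x_K)\|\operatorname{dist}(y,K)$ for all $y$.

(ii) If $K'\subset K$, then $\|x_K-x_{K'}\|\le\|F(x_{K'})\|/\eta$.

(iii) If $K_n$ decreases to $K$, then $x_{K_n}\to x_K$.

(iv) Let $\tau>0$, $z=P_K(y-\tau F(y))$ and $x^+=z-\tau(F(z)-F(y))$. If $\tau\|F(y)-F(z)\|\le\frac12\|y-z\|$, then
$$\|x^+-x_K\|^2\le(1-\min\{3/8,\tau\eta\})\|y-x_K\|^2.$$

*Proof.* Part (i) follows from strong monotonicity and $\langle F(x_K),P_Ky-x_K\rangle\ge0$. Part (ii) is (i) with $y=x_{K'}$.

For (iii), let $q_0<1$ be a Lipschitz constant of $I-sF$, and put $y=x_K-sF(x_K)$. The fixed point equations give $(1-q_0)\|x_{K_n}-x_K\|\le\|P_{K_n}y-P_Ky\|\to0$.

For (iv), put $d=y-x^+$. The projection inequality and (i) give $\langle d,z-x_K\rangle\ge\tau\eta\|z-x_K\|^2$. Hence
$$\begin{aligned}\|x^+-x_K\|^2&=\|y-x_K\|^2-2\langle d,z-x_K\rangle+\|d-(y-z)\|^2-\|y-z\|^2\\&\le\|y-x_K\|^2-2\tau\eta\|z-x_K\|^2-\tfrac34\|y-z\|^2.\end{aligned}$$
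It remains to use $\|y-x_K\|^2\le2\|y-z\|^2+2\|z-x_K\|^2$. □

## 3 The algorithm and convergence analysis

The first assumption is in force throughout this section.

**Assumption 1.**

$A_1$) $F$ is $\eta$-strongly monotone and $L$-Lipschitz continuous on $\mathcal H_1$.

$A_2$) $F_1$ is pseudomonotone on $C$, $F_2$ is pseudomonotone on $Q$, and $F_i$ is $L_i$-Lipschitz continuous on $\mathcal H_i$.

$A_3$) $\Omega\ne\emptyset$.

By Minty's lemma, $\Omega$ is closed and convex, so (2) has the unique solution $x^*=x_\Omega$. The second assumption is needed only for the rate.

**Assumption 2.** One of the following holds.

(a) The SVIP has a Hölder error bound and $\Omega$ is cylindrical.

(b) The SVIP has a Lipschitz error bound and $\Omega$ is almost cylindrical at $x^*$.

The lower-level problem is accessed through the following procedure. Its step size $\lambda$ is carried over from one call to the next.

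**Cut at a point $y$.** Put $u=Ay$ and compute
$$z=P_C(y-\lambda F_1(y)),\qquad v=P_Q(u-\lambda F_2(u)).$$
If necessary, halve $\lambda$ and recompute until
$$\lambda\|F_1(y)-F_1(z)\|\le\tfrac12\|y-z\|,\qquad\lambda\|F_2(u)-F_2(v)\|\le\tfrac12\|u-v\|.$$
Set
$$d_1=y-z-\lambda(F_1(y)-F_1(z)),\qquad d_2=u-v-\lambda(F_2(u)-F_2(v)),$$
$$d=d_1+A^*d_2,\qquad r=(\|y-z\|^2+\|u-v\|^2)^{1/2}.$$
If $r=0$, return $h(y)=0$ and $S(y)=\mathcal H_1$. Otherwise return
$$a(y)=\frac d{\|d\|},\qquad h(y)=\frac{r^2}{2\|d\|},\qquad S(y)=\{x:\langle a(y),y-x\rangle\ge h(y)\}.$$
In both cases $h(y)=\operatorname{dist}(y,S(y))$.

**Algorithm 1**

**Step 0.** Choose $\lambda_0,\tau_0>0$, $\sigma\in(0,1)$ and $x^{-2},x^{-1},x^0\in\mathcal H_1$. For $j\ge1$ define
$$\xi_j=\frac1{j+1},\qquad\gamma_j=\xi_j^3,\qquad p_j=\begin{cases}1,&j\text{ odd},\\ \sqrt j,&j\text{ even}.\end{cases}$$
Set $\lambda=\lambda_0$, $\tau=\tau_0$, $\Omega_0=\mathcal H_1$, $n=0$, $j=1$, $n_1=0$ and $(e^0,B_0,\omega_0)=(x^0,\xi_1I,1/\xi_1)$. Below, $(\xi,\gamma,p)$ stands for the current $(\xi_j,\gamma_j,p_j)$.

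**Step 1.** Choose real $\alpha_n,\beta_n$ with $|\alpha_n|\|x^n-x^{n-1}\|\le\sigma^n$ and $|\beta_n|\|x^{n-2}-x^{n-1}\|\le\sigma^n$. Put
$$y^n=x^n+\alpha_n(x^n-x^{n-1})+\beta_n(x^{n-2}-x^{n-1}).$$

**Step 2.** Compute $z^n=P_{\Omega_n}(y^n-\tau F(y^n))$. If necessary, halve $\tau$ and recompute until $\tau\|F(y^n)-F(z^n)\|\le\frac12\|y^n-z^n\|$. Put
$$x^{n+1}=z^n-\tau(F(z^n)-F(y^n)).$$

**Step 3.** Compute the cuts at $x^{n+1}$ and $e^n$, and put $\Omega_{n+1}=\Omega_n\cap S(x^{n+1})\cap S(e^n)$.

**Step 4.** Write $(e,B,\omega)=(e^n,B_n,\omega_n)$, $D=B^{-1}$, $h=h(e)$ and $\delta=\min\{\xi^2\omega,(\xi^2\omega)^p\}$.

If $h>\delta$ (*lower update*), put $a=a(e)$, $w=\|a\|_D$, $\mu=\min\{h/w,\xi\}$ and
$$U=\frac\gamma{w^2}\,a\otimes a,\qquad g=\frac{\gamma(1+\mu)}{2w}\,a,\qquad\zeta=-\gamma\mu.$$

If $h\le\delta$ (*upper update*), put $t=\gamma/\max\{\|F(e)\|_D,\omega\}$ and
$$U=2t\xi I,\qquad g=tF(e),\qquad\zeta=t\xi\omega.$$

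In both cases, put $\chi=1+\zeta+\gamma^2$ and
$$e^{n+1}=e-(B+U)^{-1}g,\qquad B_{n+1}=\frac{B+U}\chi,\qquad\omega_{n+1}=\frac{\chi\,\omega}{1+2\max\{\zeta,0\}}.$$

**Step 5.** Test whether
$$\Psi_n:=\|x^{n+1}-y^n\|+h(x^{n+1})\le\xi^{-1}\exp(-\gamma^2(n-n_j)).\tag{6}$$
If (6) fails, increase $j$ by one, set $n_j=n+1$, and reset $(e^{n+1},B_{n+1},\omega_{n+1})=(x^{n+1},\xi_jI,1/\xi_j)$.

**Step 6.** Increase $n$ by one and return to Step 1.

We call the iterations that use the index $j$ *run $j$*, and we write
$$\hat x^n=x_{\Omega_n},\qquad\mathcal E_n=\{x:\|x-e^n\|_{B_n}\le1\}.$$

**Remark 1.** Apart from finitely many halvings, an iteration uses two projections onto each of $C$ and $Q$, and at most four evaluations of each of $F,F_1,F_2,A,A^*$. By duality, the projection onto $\Omega_n$ is a quadratic program in at most $2n$ variables. The operator $B_n$ is $\omega_n^{-1}I$ plus a positive operator of rank at most $n$, so applying its inverse is a finite linear system. Thus an iteration needs more memory and arithmetic than one of (3). The ellipsoid $\mathcal E_n$ only proposes points at which to cut, which is why unsuitable values of $\xi$ and $p$ cannot destroy convergence.

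**Lemma 4.** The step sizes $\lambda$ and $\tau$ are halved only finitely often, and every cut is well defined. There is $c_0>0$, depending only on $\lambda_0,L_1,L_2,\|A\|$, such that every cut satisfies
$$\Omega\subset S(y),\qquad h(y)\ge c_0R(y).$$

*Proof.* The value $\lambda$ is halved only if $\lambda>1/(2\max\{L_1,L_2\})$, and $\tau$ only if $\tau>1/(2L)$. Hence
$$\lambda\ge\underline\lambda:=\min\Big\{\lambda_0,\frac1{4\max\{L_1,L_2\}}\Big\},\qquad\tau\ge\underline\tau:=\min\Big\{\tau_0,\frac1{4L}\Big\}.$$
Let $x\in\Omega$. The projection inequality gives $\langle y-\lambda F_1(y)-z,z-x\rangle\ge0$, and pseudomonotonicity gives $\langle F_1(z),z-x\rangle\ge0$. Thus $\langle d_1,z-x\rangle\ge0$. In the same way, $\langle d_2,v-Ax\rangle\ge0$. Therefore
$$\langle d,y-x\rangle\ge\langle d_1,y-z\rangle+\langle d_2,u-v\rangle\ge r^2/2.$$
This shows that $d\ne0$ when $r>0$, and that $\Omega\subset S(y)$. The bound on $h(y)$ follows from $\|d\|\le\frac32(1+\|A\|^2)^{1/2}r$ and from $r\ge\min\{1,\underline\lambda\}R(y)/\sqrt2$, which holds by Lemma 2(i). □

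In particular, $\Omega\subset\Omega_n$ for all $n$. Define
$$q=(1-\min\{3/8,\underline\tau\eta\})^{1/2},\qquad r_0=\frac{\|F(x^*)\|}\eta,\qquad G_0=\|F(x^*)\|+Lr_0,$$
$$\rho=\max\Big\{\|x^0-x^*\|,\ \frac{2+2r_0}{1-q},\ r_0+\frac{2G_0}\eta\Big\}.$$
By Lemma 3(ii), every closed convex $K\supset\Omega$ satisfies
$$\|x_K-x^*\|\le r_0,\qquad\|F(x_K)\|\le G_0.\tag{7}$$

**Lemma 5.** For all $n\ge0$ and $\bar x\in\mathcal H_1$,
$$\|x^{n+1}-\hat x^n\|\le q\|y^n-\hat x^n\|,\tag{8}$$
$$\|x^{n+1}-\bar x\|\le q\|x^n-\bar x\|+2\sigma^n+2\|\hat x^n-\bar x\|.\tag{9}$$
Moreover, $\|x^n-x^*\|\le\rho$ for all $n\ge0$, and $x^n\to x^*$.

*Proof.* Inequality (8) is Lemma 3(iv). It implies (9) because $\|y^n-x^n\|\le2\sigma^n$. The bound by $\rho$ follows by induction from (7) and (9).

Let $\bar x$ be the solution on $\Omega_\infty=\bigcap_n\Omega_n$. By Lemma 3(iii), $\hat x^n\to\bar x$, so (9) gives $x^n\to\bar x$. Since $\bar x\in S(x^{n+1})$,
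$$c_0R(x^{n+1})\le h(x^{n+1})\le\|x^{n+1}-\bar x\|\to0.$$
Continuity of $R$ gives $\bar x\in\Omega$. As $\bar x$ solves the variational inequality on $\Omega_\infty\supset\Omega$, it equals $x^*$. □

For the next two lemmas, let Assumption 2 hold. Take $N$ and $b$ as in (5) for $\Omega$ at $x^*$, with $b=0$ in case (a). We may suppose that $m=\dim N\ge1$. Take $\theta,\kappa_0$ as in (4) for the ball of radius $\rho$ around $x^*$, with $\theta=1$ in case (b). With $\kappa=\max\{1,\kappa_0c_0^{-\theta}\}$, Lemma 4 gives
$$\operatorname{dist}(y,\Omega)\le\kappa h(y)^\theta\quad\text{whenever }\|y-x^*\|\le\rho.\tag{10}$$
Put $\Gamma=\max\{L,1+20b\kappa\}$. Call a run *admissible* if $p\theta\ge1$, if $p=1$ in case (b), and if
$$\xi\le\min\Big\{\frac\eta2,\ \frac1{1+2G_0\kappa},\ \frac1{4\rho^2},\ \frac1{84\Gamma}\Big\},\qquad252\,mp\,\xi\le1.\tag{11}$$
All large even indices give admissible runs in case (a), and all large odd indices do so in case (b).

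We record some consequences of the formulas in Step 4, using a superscript $+$ for updated quantities. By induction, $B\succeq\omega^{-1}I$. Hence
$$D\preceq\omega I,\qquad\|x-e\|\le\sqrt\omega\quad\text{for }x\in\mathcal E.\tag{12}$$
Every update satisfies
$$\|g\|_D\le\gamma,\qquad0\preceq U\preceq\gamma B,\qquad|\zeta|\le\gamma\xi,\qquad1-\gamma\xi\le\chi\le1+2\gamma\xi,\tag{13}$$
and an upper update satisfies $U\preceq2\gamma\xi B$. Since $\gamma\xi\le1/16$, we also have $|\log\chi|\le2\gamma\xi$ and
$$-2\gamma\xi\le\log(\omega^+/\omega)\le\gamma^2-|\zeta|/2.\tag{14}$$
For an upper update, the last inequality uses $\log(1+2\zeta)\ge2\zeta-2\zeta^2$.

**Lemma 6.** If iteration $n$ belongs to an admissible run, then $x^*,\hat x^n\in\mathcal E_n$.

*Proof.* Let $K$ be $\Omega$ or $\Omega_n$, and put $x=x_K$. We show that $x\in\mathcal E_l$ for $n_j\le l\le n$. For $l=n_j$ this holds because $\|x-x^{n_j}\|\le2\rho\le\xi^{-1/2}$.

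Suppose that $x\in\mathcal E_l$ with $l<n$, and use the notation of Step 4 at iteration $l$. It suffices to prove
$$\langle U(x-e),x-e\rangle+2\langle g,x-e\rangle\le\zeta.\tag{15}$$
Indeed, (15) and (13) give
$$\|x-e^+\|_{B+U}^2=\|x-e\|_{B+U}^2+2\langle g,x-e\rangle+\|g\|^2_{(B+U)^{-1}}\le1+\zeta+\gamma^2=\chi.$$

For a lower update, put $s=\langle a,x-e\rangle/w$. Since $x\in\mathcal E_l\cap S(e)$, we have $-1\le s\le-h/w\le-\mu$. Thus $\gamma(s+1)(s+\mu)\le0$, which is (15).

For an upper update, (15) reads
$$\langle F(e),e-x\rangle\ge\xi\|e-x\|^2-\xi\omega/2.\tag{16}$$
By Lemma 3(i) and (7), the left side is at least
$$\eta\|e-x\|^2-G_0\min\{\|e-x\|,\operatorname{dist}(e,\Omega)\}.$$
If $\|e-x^*\|>\rho$, then $\|e-x\|\ge2G_0/\eta$. The last expression is then at least $\frac\eta2\|e-x\|^2$, and (16) follows from (11). If $\|e-x^*\|\le\rho$, then (10) gives $\operatorname{dist}(e,\Omega)\le\kappa\delta^\theta$. Since $\theta\le1\le p\theta$, we have $\delta^\theta\le\xi^2\omega$. So $G_0\operatorname{dist}(e,\Omega)\le\xi\omega/2$ by (11), and (16) follows again. □

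**Lemma 7.** If iteration $n$ belongs to an admissible run $j$, then
$$\omega_n\le2\xi^{-1}\exp(-2\gamma^2(n-n_j)),\qquad\|\hat x^n-x^*\|\le3\xi^{-1/2}\exp(-\gamma^2(n-n_j)).$$

*Proof.* The second estimate follows from the first, Lemma 6 and (12). To prove the first, put $T=n-n_j$ and divide the first $T$ updates of the run into three classes:

- class 1: updates with $|\zeta|\ge\gamma\xi^2/\Gamma$;
- class 2: the remaining lower updates;
- class 3: the remaining upper updates.

Let $T_i$ be the size of class $i$. Updates of class 1 decrease $\omega$ by (14), so we need upper bounds for $T_2$ and $T_3$. By Lemma 6, $x^*$ lies in all the ellipsoids considered. In particular, every lower update satisfies
$$\delta<h\le\langle a,e-x^*\rangle\le w.\tag{17}$$

*Claim 1. In an update of class 2, the vector $a^\perp=P_{N^\perp}a$ satisfies $\|a^\perp\|_D\le w/2$.*

In case (a), the functional $\langle a,\cdot\rangle$ is bounded above on $\Omega=\Omega+N^\perp$, so $a^\perp=0$.

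In case (b), we have $h/w<\xi^2/\Gamma$ and $h>\delta=\xi^2\omega$. Hence $w>\Gamma\omega$. Furthermore,
$$\operatorname{dist}(e,\Omega)\le\kappa w+\omega.$$
For $\|e-x^*\|\le\rho$ this follows from (10) and (17). Otherwise $\|e-x^*\|>1$, and $\operatorname{dist}(e,\Omega)\le\|e-x^*\|^2\le\omega$.

Let $x=P_\Omega e$, so that $\|x-x^*\|\le\sqrt\omega$. The function $\langle a,\cdot-e\rangle$ is nonpositive on $\Omega$, and $\|a\|=1$. Therefore (5) gives, for $v\in N^\perp$,
$$\langle a,v\rangle\le\|e-x\|+\operatorname{dist}(x+v,\Omega)\le\kappa w+\omega+b\|v\|(\sqrt\omega+\|v\|).$$
If $a^\perp\neq0$, take $v$ in the direction of $a^\perp$ with $\|v\|=4\kappa\sqrt\omega$, and divide by $4\kappa$. Using (12), we obtain
$$\|a^\perp\|_D\le\sqrt\omega\,\|a^\perp\|\le\frac w4+\frac{1+20b\kappa}4\,\omega\le\frac w2.$$

*Claim 2. We have*
$$T_2\le18mp\,\xi T+14mp\,\gamma^{-1}\log(1/\xi).\tag{18}$$

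Fix an orthonormal basis $v_1,\dots,v_m$ of $N$, and let $\Delta=\det(\langle Dv_i,v_k\rangle)_{i,k}$. At the start of the run, $\Delta=\xi^{-m}$. Since $D^+\preceq\chi D$, each update increases $\log\Delta$ by at most $2m\gamma\xi$. In a lower update,
$$(B+U)^{-1}=D-\frac\gamma{(1+\gamma)w^2}\,Da\otimes Da.$$
Let $\Pi$ be the orthogonal projection onto $N$ for the inner product $\langle D\cdot,\cdot\rangle$. The determinant formula for a rank-one update gives
$$\Delta^+=\chi^m\Big(1-\frac\gamma{1+\gamma}\frac{\|\Pi a\|_D^2}{w^2}\Big)\Delta.$$
In class 2, Claim 1 gives $\|\Pi a\|_D^2\ge w^2-\|a^\perp\|_D^2\ge\frac34w^2$, so the bracket is at most $1-\gamma/2$. After $T$ updates, therefore,
$$\log\Delta\le m\log(1/\xi)+2m\gamma\xi T-\gamma T_2/2.\tag{19}$$

We now bound $\Delta$ from below. By (14), $\omega\ge\exp(-2\gamma\xi T)$ during these updates, and hence $\delta\ge\xi^{2p}\exp(-2p\gamma\xi T)$. A lower update has $\|U\|\le\gamma/\delta^2$ by (17), and an upper update has $\|U\|\le\gamma/\omega$. In both cases $\|U\|\le\gamma\xi^{-4p}\exp(4p\gamma\xi T)$. Using $\gamma T\le\xi^{-1}\exp(\gamma\xi T)$ and $2\le\xi^{-1}$, we get
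$$\|B_n\|\le\exp(2\gamma\xi T)\big(1+\gamma T\xi^{-4p}\exp(4p\gamma\xi T)\big)\le\xi^{-6p}\exp(7p\gamma\xi T).$$
Since $\Delta\ge\|B_n\|^{-m}$ after $T$ updates, (19) implies (18).

*Claim 3. We have*
$$T_3\le6(T_1+T_2)+4/\gamma.\tag{20}$$

Put $f=F(x^*)$. By (12), $\|F(e)-f\|_D\le L\omega$. In class 3, the definition of $\zeta$ gives $\|F(e)\|_D>\Gamma\omega/\xi$. Consequently,
$$g=\gamma\frac{F(e)}{\|F(e)\|_D},\qquad\|F(e)-f\|_D<\xi\|F(e)\|_D.\tag{21}$$
If $f=0$, class 3 is therefore empty. Otherwise, define
$$\phi=\frac{\langle f,e-x^*\rangle}{\|f\|_D}\in[-1,1],\qquad\nu=\frac{\|f\|_{D^+}}{\|f\|_D}.$$
Then $\nu\phi^+=\phi-\langle f,(B+U)^{-1}g\rangle/\|f\|_D$. Since $|\phi^+|\le1$ and $|1-\nu|\le|1-\nu^2|$,
$$\phi^+-\phi\le|1-\nu^2|-\frac{\langle f,(B+U)^{-1}g\rangle}{\|f\|_D}.\tag{22}$$
By (13), every update has $\chi/(1+\gamma)\le\nu^2\le\chi$. Thus $|1-\nu^2|\le2\gamma$ and $\phi^+-\phi\le3\gamma$.

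In class 3 we have $U\preceq2\gamma\xi B$. This gives $|1-\nu^2|\le3\gamma\xi$ and $0\preceq D-(B+U)^{-1}\preceq2\gamma\xi D$. By (21), the cosine of the angle between $f$ and $g$ in the inner product $\langle D\cdot,\cdot\rangle$ is at least $\sqrt{1-\xi^2}\ge1-\xi$. Hence (22) yields
$$\phi^+-\phi\le3\gamma\xi+2\gamma^2\xi-\gamma(1-\xi)\le-\gamma/2.$$
Summing over all $T$ updates gives $-2\le3\gamma(T_1+T_2)-\gamma T_3/2$, which is (20).

We can now finish the proof. By (18) and (20),
$$T\le7T_1+126mp\,\xi T+\gamma^{-1}(98mp\log(1/\xi)+4).$$
In view of (11), this gives $T\le14T_1+\Lambda/\gamma$, where $\Lambda=196mp\log(1/\xi)+8$ satisfies $\xi^2\Lambda\le3$. The run starts with $\omega=1/\xi$, so summing (14) gives
$$\log(\xi\omega_n)\le\gamma^2T-\frac{\gamma\xi^2}{2\Gamma}T_1\le\gamma^2T-\frac{\gamma\xi^2}{28\Gamma}T+\frac{\xi^2\Lambda}{28\Gamma}\le-2\gamma^2T+\log2.$$
The last step uses $\xi^2/(28\Gamma)\ge3\xi^3=3\gamma$. □

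We can now state the main result.

**Theorem 1.** Let Assumption 1 hold, and let $\{x^n\}$ be generated by Algorithm 1.

(i) The sequence converges strongly to the unique solution $x^*$ of (2).

(ii) If Assumption 2 also holds, there are $M>0$ and $\vartheta\in(0,1)$ such that
$$\|x^n-x^*\|\le M\vartheta^n\quad\text{for all }n\ge0.$$
These constants depend only on $\eta,L,L_1,L_2,\|A\|,\|F(x^*)\|,\|x^0-x^*\|$, on $\lambda_0,\tau_0,\sigma$, and on the numbers $\theta,\kappa_0,m,b$ fixed before (10).

*Proof.* Part (i) is contained in Lemma 5. In the proof of (ii), all constants depend only on the listed quantities.

We first bound the number of runs. Put $M_1=16/(1-q)$. Choose an index $J$ whose parameters are admissible and satisfy
$$\exp(-\gamma_J^2)\ge\max\{\sigma,(1+q)/2\},\qquad\xi_J^{-1/2}\ge3M_1+2.$$
Suppose that run $J$ is reached, and put $E_n=\xi_J^{-1/2}\exp(-\gamma_J^2(n-n_J))$. For every iteration $n$ of this run, $\sigma^n\le E_n$. Thus (9) and Lemma 7 give
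$$\|x^{n+1}-x^*\|\le q\|x^n-x^*\|+8E_n.$$
We have $\|x^{n_J}-x^*\|\le\rho\le E_{n_J}$ and $qM_1+8=M_1(1+q)/2$. By induction, $\|x^n-x^*\|\le M_1E_n$ and $\|x^{n+1}-x^*\|\le M_1E_{n+1}$ for every $n$ in the run. Since $h(x^{n+1})\le\|x^{n+1}-x^*\|$,
$$\Psi_n\le2\|x^{n+1}-x^*\|+\|x^n-x^*\|+2\sigma^n\le(3M_1+2)E_n.$$
So (6) never fails in run $J$, and there are at most $J$ runs.

Next we show that a small value of $\Psi_n$ controls all later points $\hat x^k$, whether or not the run is admissible. From (8), $\|x^{n+1}-\hat x^n\|\le\Psi_n/(1-q)$. Together with (10) and $\Psi_n\le3\rho+2$, this gives
$$\operatorname{dist}(\hat x^n,\Omega)\le\frac{\Psi_n}{1-q}+\kappa\Psi_n^\theta\le M_2\Psi_n^\theta.$$
If $K$ is closed and convex with $\Omega\subset K\subset\Omega_n$, then $\langle F(\hat x^n),\hat x^n-x_K\rangle\le0$. Lemma 3(i) and (7) then give $\eta\|\hat x^n-x_K\|^2\le G_0M_2\Psi_n^\theta$. Applying this to $K=\Omega$ and $K=\Omega_k$, we obtain
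$$\|\hat x^k-x^*\|\le M_3\Psi_n^{\theta/2}\quad\text{for all }k\ge n.\tag{23}$$

Let $k\ge2J$. Some run $j\le J$ contains $\ell\ge k/J$ of the iterations $0,\dots,k-1$. Its iteration $n=n_j+\ell-2$ passes the test (6), so
$$\Psi_n\le(J+1)\exp\big(-\gamma_J^2(k/J-2)\big).$$
Using (23) for $k\ge2J$ and (7) for $k<2J$, we conclude that
$$\|\hat x^k-x^*\|\le M_4\vartheta_1^k\quad\text{for all }k\ge0,\qquad\text{where }\vartheta_1=\exp\big(-\theta\gamma_J^2/(2J)\big).$$
Inequality (9) now proves (ii) for any fixed $\vartheta$ with $\max\{q,\sigma,\vartheta_1\}<\vartheta<1$. □

Under both assumptions, accuracy $\varepsilon$ in norm is thus reached with $O(\log(1/\varepsilon))$ mapping evaluations and projections onto $C$ and $Q$. The auxiliary problems of Remark 1 then have $O(\log(1/\varepsilon))$ variables.

In finite dimension, Assumption 2 holds automatically for a large class of data.

**Corollary 1.** Let Assumption 1 hold, and let $\mathcal H_1,\mathcal H_2$ be finite-dimensional. If $C$, $Q$ and the graphs of $F_1,F_2$ are subanalytic (for example, semialgebraic), then Algorithm 1 converges R-linearly.

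*Proof.* The set $\Omega$ is cylindrical. The functions $R$ and $\operatorname{dist}(\cdot,\Omega)$ are continuous and subanalytic, and they have the same zeros. The Łojasiewicz inequality [3, Theorem 6.4] states that, on a closed ball, each of two such functions is bounded by a constant times a positive power of the other. This gives (4), so Assumption 2(a) holds. □

With $F_2=0$ and $Q=\mathcal H_2$, Theorem 1 and Corollary 1 apply to ordinary bilevel variational inequalities. For constraints given by an SFP, we obtain the following result in arbitrary Hilbert spaces.

**Corollary 2.** Let $F$ satisfy $A_1$, let $F_1=F_2=0$, and suppose that $A(C)$ meets the interior of $Q$. Then the SVIP has a Lipschitz error bound. If, in addition, each of $C$ and $Q$ is either cylindrical or of the form in Lemma 1(i), then Algorithm 1 converges R-linearly.

*Proof.* Choose $x_0\in C$ and $r>0$ such that $Q$ contains the closed ball of radius $r$ around $Ax_0$. Given $y$, put $z=P_Cy$ and $s=\operatorname{dist}(Az,Q)$. Then $s\le(1+\|A\|)R(y)$. By convexity, $(rz+sx_0)/(r+s)\in\Omega$. Hence
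$$\operatorname{dist}(y,\Omega)\le R(y)+s\|y-x_0\|/r,$$
which is a Lipschitz error bound. Under the additional hypothesis, Lemma 1 gives Assumption 2(b). □

## 4 Applications in optimal control

Consider the linear system
$$\dot z(t)=Yz(t)+Zu(t),\qquad z(0)=0,\qquad0\le t\le1,$$
with state $z(t)\in\mathbb R^k$ and control $u\in\mathcal H_1=L^2(0,1;\mathbb R^l)$. Let $f$ be a strongly convex functional on $\mathcal H_1$ with Lipschitz gradient, let $r>0$, and let $Q\subset\mathbb R^k$ be closed and convex. The problem
$$\text{minimize }f(u)\quad\text{subject to}\quad\|u\|_{L^2}\le r,\quad z(1)\in Q$$
is (2) with $F=\nabla f$, $F_1=F_2=0$, $C=\{u:\|u\|^2\le r^2\}$ and $Au=z(1)$.

The ball $C$ has the form in Lemma 1(i), and $Q$ is cylindrical because it lies in $\mathbb R^k$. If some control in $C$ steers the system into the interior of $Q$, then Corollary 2 gives R-linear convergence in $L^2$ to the optimal control. The target $Q$ need not be smooth or polyhedral. The same conclusion holds for variational equilibria of games with these shared constraints, provided that the pseudogradient is strongly monotone and Lipschitz continuous.

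## 5 Comparison and limitations

The comparisons below are analytical; we report no numerical experiments. We first show that no choice of parameters allowed in [24] makes (3) linearly convergent when $F(x^*)\ne0$.

**Proposition 1.** Under the assumptions of [24, Theorem 1], let $\{x^n\}$ be generated by [24, Algorithm 1]. If $F(x^*)\ne0$, then $\sum_n\|x^n-x^*\|=\infty$.

*Proof.* That algorithm has $\|y^n-x^n\|=o(\varepsilon_n)$, and $\|s^n-x^*\|\le\|y^n-x^*\|$ for large $n$; see [24, (19), (21), (23)]. Since $x^n\to x^*$, we get $F(s^n)\to F(x^*)$. By (3),
$$\varepsilon_n\|F(s^n)\|=\|x^{n+1}-s^n\|\le\|x^{n+1}-x^*\|+\|x^n-x^*\|+o(\varepsilon_n).$$
The claim follows from $\sum_n\varepsilon_n=\infty$. □

**Example 1.** In the test problem [24, Example 1], the sets $C\subset\mathbb R^4$ and $Q\subset\mathbb R^2$ are half-spaces. Each $F_i$ is a fixed vector multiplied by $\sin\|x\|$ plus a constant, so the lower-level data are subanalytic. The first coordinate of $F(x^*)$ is $8/27-2\ne0$. The errors of (3) are therefore not summable, whereas those of Algorithm 1 decay geometrically by Corollary 1.

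The next result shows that an error bound alone is not enough. A deterministic method is here any rule that chooses its next query point and its current approximation from the answers received so far. The construction combines the resisting oracle of [16] with an odd-even splitting of a chain, as in [25].

**Proposition 2.** Let $\mathcal H_1=\mathcal H_2=\ell_2\times\mathbb R^2$, $A=I$ and $F_1=F_2=0$. There is a point $w_0$ for which $F(w)=w-w_0$ has the following property. For every deterministic method that accesses $C$ and $Q$ only through $P_C$ and $P_Q$, there are closed convex sets $C,Q$ such that Assumption 1 and a Lipschitz error bound hold, but the approximation $w^n$ after $n$ queries satisfies
$$\|w^n-x^*\|\ge\frac1{\sqrt3\,(n+1)^{3/2}}\quad\text{for all }n\ge0.$$

*Proof.* For an orthonormal sequence $\{u_i\}$ in $\ell_2$, to be chosen later, put
$$\bar x=\sum_{i\ge1}i^{-2}u_i,\qquad\varphi_1=u_1,\qquad\varphi_i=i^2u_i-(i-1)^2u_{i-1}\quad(i\ge2).$$
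Then $\langle\varphi_1,\bar x\rangle=1$ and $\langle\varphi_i,\bar x\rangle=0$ for $i\ge2$. Let $V_1$ and $V_2$ be the affine subspaces defined by $\langle\varphi_i,x-\bar x\rangle=0$ for odd and even $i$, respectively. Set
$$C=\{(x,s,t):\operatorname{dist}(x,V_1)\le s\},\qquad Q=\{(x,s,t):\operatorname{dist}(x,V_2)\le t\}.$$
The point $(\bar x,1,1)$ is interior to both sets, so Corollary 2 gives a Lipschitz error bound.

Let $c_i=\sum_{l\ge i}l^{-4}$. Vectors $\varphi_i$ with indices of equal parity are orthogonal, and $\|c_i\varphi_i\|=O(1/i)$. Hence the series
$$a_1=\sum_{i\text{ odd}}c_i\varphi_i,\qquad a_2=\sum_{i\text{ even}}c_i\varphi_i$$
converge, and comparison of coefficients gives $a_1+a_2=\bar x$. The number $c=\max\{\|a_1\|,\|a_2\|\}$ does not depend on the choice of $\{u_i\}$. Put $w_0=(0,-c,-c)$. For $(x,s,t)\in C\cap Q$,
$$\langle\bar x,x-\bar x\rangle+cs+ct\ge c\big(s-\operatorname{dist}(x,V_1)\big)+c\big(t-\operatorname{dist}(x,V_2)\big)\ge0.$$
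Thus $x^*=(\bar x,0,0)$.

We choose the $u_i$ while the method runs. When the $k$th query is made, take a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to the $\ell_2$-components of all queries and approximations produced so far. The $\ell_2$-component $x$ of the $k$th query is then orthogonal to every $u_i$ with $i\ge k$. Consequently,
$$P_{V_1}x=x-\sum_{i\le k,\ i\text{ odd}}\frac{\langle\varphi_i,x-\bar x\rangle}{\|\varphi_i\|^2}\varphi_i,$$
and similarly for $V_2$. These points depend only on $x$ and $u_1,\dots,u_k$, and together with the query they determine its projections onto $C$ and $Q$. The answers are therefore consistent with all later choices.

The $\ell_2$-component of $w^n$ is orthogonal to $u_i$ for $i>n$. Hence
$$\|w^n-x^*\|^2\ge\sum_{i>n}i^{-4}\ge\frac1{3(n+1)^3}.\qquad\square$$

## 6 Conclusions

We have given a method for the BSVIP that converges strongly under the hypotheses of Van and Anh, with weak continuity omitted. It converges R-linearly under a Hölder error bound when the lower-level solution set is cylindrical, and under a Lipschitz error bound when that set is almost cylindrical at the solution. Their method cannot attain such a rate unless $F(x^*)=0$, and no deterministic projection-based method can guarantee it from an error bound alone.

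The memory of the method grows with the number of iterations, and the factor $\vartheta$ supplied by the proof is very close to one. It remains open whether a linear rate is possible with bounded memory. Affine solution sets of infinite codimension are not almost cylindrical, and extending the rate to their intersections with the sets treated here is another open question.

## References

[1] Anh, P.K., Anh, T.V., and Muu, L.D. *On bilevel split pseudomonotone variational inequality problems with applications*, Acta Math. Vietnam., 42 (2017), 413–429.

[2] Bauschke, H.H. and Combettes, P.L. *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.

[3] Bierstone, E. and Milman, P.D. *Semianalytic and subanalytic sets*, Publ. Math. IHÉS, 67 (1988), 5–42.

[4] Boţ, R.I., Chenchene, E., and Hulett, D.A. *Regularized extragradient method for structured bilevel optimization in continuous and discrete time*, arXiv:2608.29181, 2026.

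[5] Bubeck, S., Lee, Y.T., and Singh, M. *A geometric alternative to Nesterov's accelerated gradient descent*, arXiv:1506.08187, 2015.

[6] Burrell, B.P. and Todd, M.J. *The ellipsoid method generates dual variables*, Math. Oper. Res., 10 (1985), 688–700.

[7] Ceng, L.C., Ghosh, D., Shehu, Y., and Yao, J.C. *Triple-adaptive subgradient extragradient with extrapolation procedure for bilevel split variational inequality*, J. Inequal. Appl. (2023).

[8] Censor, Y. and Elfving, T. *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, 8 (1994), 221–239.

[9] Censor, Y., Gibali, A., and Reich, S. *Algorithms for the split variational inequality problem*, Numer. Algorithms, 59 (2012), 301–323.

[10] Dvurechensky, P., Marschner, M., Shtern, S., and Staudigl, M. *Extragradient methods with complexity guarantees for hierarchical variational inequalities*, preprint.

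[11] Gafni, E.M. and Bertsekas, D.P. *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., 22 (1984), 936–964.

[12] Huy, P.V., Van, L.H.M., Hien, N.D., and Anh, T.V. *Modified Tseng's extragradient methods with self-adaptive step size for solving bilevel split variational inequality problems*, Optimization, 71 (2022), 1721–1748.

[13] Kaushik, H.D. and Yousefian, F. *A method with convergence rates for optimization problems with variational inequality constraints*, SIAM J. Optim., 31 (2021), 2171–2198.

[14] Kelley, J.E. *The cutting-plane method for solving convex programs*, J. Soc. Indust. Appl. Math., 8 (1960), 703–712.

[15] Lüthi, H.-J. *On the solution of variational inequalities by the ellipsoid method*, Math. Oper. Res., 10 (1985), 515–522.

[16] Nemirovsky, A.S. and Yudin, D.B. *Problem complexity and method efficiency in optimization*, Wiley, 1983.

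[17] Ogwo, G.N., Alakoya, T.O., Rehman, H., Moutari, S., and Khan, S.H. *A viscosity-type Tseng's extragradient algorithm for bilevel split hierarchical variational inequalities with multiple output sets*, Math. Methods Appl. Sci., 49 (2025).

[18] Rodomanov, A. and Nesterov, Y. *Subgradient ellipsoid method for nonsmooth convex problems*, Math. Program., 199 (2023), 305–341.

[19] Samadi, S. and Yousefian, F. *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, SIAM J. Optim., 35 (2025).

[20] Solodov, M.V. and Tseng, P. *Modified projection-type methods for monotone variational inequalities*, SIAM J. Control Optim., 34 (1996), 1814–1830.

[21] Takahashi, W., Takeuchi, Y., and Kubota, R. *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., 341 (2008), 276–286.

[22] Tseng, P. *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., 38 (2000), 431–446.

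[23] Usmanova, I., Kamgarpour, M., Krause, A., and Levy, K.Y. *Fast projection onto convex smooth constraints*, Proc. 38th International Conference on Machine Learning, 2021.

[24] Van, L.H.M. and Anh, T.V. *Two-step inertial Tseng's extragradient methods for a class of bilevel split variational inequalities*, Iran. J. Numer. Anal. Optim.

[25] Woodworth, B. and Srebro, N. *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems 29, 2016.

[26] Ye, M. and He, Y. *A double projection method for solving variational inequalities without monotonicity*, Comput. Optim. Appl., 60 (2015), 141–150.
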